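\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ah}{\hat{\mathcal{A}}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\nrm}{\lVert\cdot\rVert}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Qe}{Q^{\mathrm{error}}}
\newcommand{\Qs}{Q^{\mathrm{swap}}}

\title{Sample Complexity of Data-Driven Stability Certification:\\
Switched Linear Systems under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
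\maketitle

\begin{abstract}
How much data does it take to certify that an unknown switched linear system is stable?
We study this question for independent one-step experiments in dimension $n\ge2$.
States are uniform on the sphere, hidden modes have probability at least a known $\alpha$, and the additive noise is independent of both.
A recent indirect bound on the joint spectral radius needs a known noise tail, keeps a noise-dependent offset, and requires exponentially many samples in $n$.
We give an indirect bound that is valid for every noise law and needs no information about it.
With a suitable model fit, not known to be efficiently computable, it converges to the joint spectral radius.
For bounded modes and noise of size $O(n^{-1/2})$ in each direction, its sample size at fixed $\alpha$ and fixed accuracy is linear in $n$.
For this class, we prove lower bounds for all methods, direct or indirect, which match up to a polynomial at any fixed stability margin.
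They show that rare modes are hardest in low dimension: with sub-Gaussian noise, the sample complexity is polynomial in $n$ and $1/\alpha$ exactly when $\log(1/\alpha)=O(n)$.
\end{abstract}

\section{Introduction}

Guarantees on a dynamical system must often be drawn from measurements, because no trusted model exists.
One can build a certificate straight from the data (the \emph{direct} approach), or fit a model and transfer its properties to the system (the \emph{indirect} approach).
To judge either route, one needs to know how much data the task itself requires.

Switched linear systems are a natural class on which to ask this.
Their worst-case growth rate is the joint spectral radius (JSR) \cite{jungers}.
A single, rarely active mode can make it exceed one, and when the modes are hidden, such a mode is easily mistaken for noise.

Vuille, Berger and Jungers \cite{vbj} recently gave an indirect finite-sample bound on the JSR from noisy data.
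It converts the tail of the prediction error of a fitted model into a guarantee for the true system, and it has three limitations.
It needs a known tail bound on the noise.
It contains an offset of the order of the noise, which remains with an exact model and unlimited data.
Finally, for a model with a given positive contraction rate, it certifies stability only after a number of samples exponential in the dimension $n$ (see Section~\ref{sec:comparison}).
In this paper we remove these limitations, without changing the way the data are collected.

\textbf{Contributions.}
Let $\alpha$ be a known lower bound on the mode probabilities.
First, for $n\ge3$, we derive a new bound from the statistic used in \cite{vbj} (Theorem~\ref{thm:residual}).
It needs no noise assumption, has no exponential dependence on $n$, and is just as easy to compute.
It still has an offset.

Second, and this is our main result, we remove the offset (Theorems~\ref{thm:main} and~\ref{thm:overall}).
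We replace the prediction error by a \emph{swap discrepancy}, which is zero for an exact model whatever the noise.
The resulting bound is valid for every $n\ge2$, every identification method and every noise law.
With a suitable fit, it converges to the JSR.
If the modes are bounded and each one-dimensional projection of the noise is $O(n^{-1/2})$ with probability $0.9$, then $O(n)$ samples give a fixed accuracy for fixed $\alpha$.

Finally, we show that this is essentially optimal (Theorem~\ref{thm:optimal}).
For this class of systems and a fixed stability margin, we determine the sample complexity of certification up to a polynomial, for all $n\ge2$ and all $\alpha$.
It is governed by
\begin{equation}\label{eq:D}
D=D(n,\alpha)\coloneqq\min_{d\in\{1,\dots,n-1\}} d\,(2/\alpha)^{1/d}.
\end{equation}
When $n\ge2/\alpha+2$ and the margin is at least $\sqrt\alpha$, we also determine the dependence on the margin.

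The last two contributions concern the amount of data.
Their constants are very large, and we give no efficient algorithm for the fit.
Validating a given model can be done in time polynomial in $n$, for fixed $\alpha$ and accuracy (Proposition~\ref{prop:poly}).

\subsection*{Related work}

Direct probabilistic bounds on the JSR begin with \cite{kenanian}.
They were refined in \cite{berger,rubbens}, and extended to bounded noise in \cite{banse} and to unbounded noise in \cite{vbj}.
Like the indirect bound of \cite{vbj}, which is the closest earlier result, they control the measure of the set of states where contraction fails and compare it with a spherical cap.
That comparison is the source of the exponential cost, and we do not use it.
Learning bounds for switched system identification \cite{massucci,metakalard} control a prediction risk rather than the JSR.

The data form a mixture of linear regressions.
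Identifiability of such mixtures under an unspecified error law is studied in \cite{hunter}.
Finite-sample algorithms for Gaussian covariates and Gaussian noise include \cite{chen,dk} and the recent polynomial-time method of \cite{cao}.
The latter learns the law of the data, and recovers the slopes when there is no noise.
Section~\ref{sec:limits} shows that, with noise, a stable and an unstable system can have extremely close laws.

Several of our tools are borrowed.
Theorem~\ref{thm:residual} uses anti-concentration as in list-decodable regression \cite{kkk}.
The swap discrepancy adapts the cross-relation idea of blind channel identification \cite{xu}.
Locating a convex hull with harmonic exponentials is Ikehata's enclosure method \cite{ikehata}, and point sources are recovered from harmonic moments in \cite{elbadia}.
Moment comparison by interpolation, Chebyshev polynomials and moment matching are standard for mixtures \cite{wy19,wy20}.
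One lower bound uses spherical designs, whose optimal size in fixed dimension was found in \cite{brv}.
We derive the weighted, dimension-uniform version that we need from \cite{kosov,mss}.

\subsection*{Notation}

We write $\nrm_2$ for the Euclidean and spectral norms, $\Sph$ for the unit sphere, $e_1$ for the first basis vector and $\im$ for the imaginary unit.
Logarithms are natural, and $T_r$ is the Chebyshev polynomial of degree $r$.

\section{Problem Statement}

Let $n\ge2$.
A \emph{switched linear system} (SLS) is a set $\A=\{A_1,\dots,A_m\}\subseteq\R^{n\times n}$ of \emph{modes}, any one of which may be applied to the state at each step.
Its JSR is $\rho(\A)\coloneqq\lim_{t\to\infty}\max_{j_1,\dots,j_t}\|A_{j_t}\cdots A_{j_1}\|_2^{1/t}$.

\begin{defn}
For a norm $\nrm$ on $\R^n$, the \emph{contraction rate} of $\A$ and the \emph{eccentricity} are
\[
\gamma(\nrm,\A)\coloneqq\max_j\max_{x\ne0}\frac{\|A_jx\|}{\|x\|},
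\qquad
\chi(\nrm)\coloneqq\frac{\max_{x\in\Sph}\|x\|}{\min_{x\in\Sph}\|x\|}.
\]
\end{defn}

By \cite[Proposition~1.4]{jungers},
\begin{equation}\label{eq:inf}
\rho(\A)=\inf_{\nrm}\gamma(\nrm,\A).
\end{equation}
The quadratic norm $\|x\|_P=(x^\top Px)^{1/2}$ has eccentricity $(\lambda_{\max}(P)/\lambda_{\min}(P))^{1/2}$.

\subsection{Data collection and noise scales}

As in \cite{vbj}, we observe $N$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ with
\[
y=A_jx+w .
\]
Here $x$ is uniform on $\Sph$, the mode $j$ has an unknown law $p=(p_1,\dots,p_m)$, and the noise $w$ has an unknown law on $\R^n$.
The three variables are independent, and $j$ and $w$ are not observed.
The following assumption is in force throughout.

\begin{assum}[Mode excitation]\label{as:mode}
A number $\alpha\in(0,1]$ with $\min_jp_j\ge\alpha$ is known.
\end{assum}

A \emph{model} is a SLS $\Ah=\{\hat A_1,\dots,\hat A_{\hat m}\}$ together with a probability vector $\hat p$ whose entries are at least $\alpha$.
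Thus $m,\hat m\le1/\alpha$.

\begin{defn}
A number $R\ge0$ is a \emph{noise scale} if, for every $u\in\Sph$, some closed interval of length $2R$ contains $\sqrt n\,u^\top w$ with probability at least $3/4$.
It is a \emph{sub-Gaussian scale} if $\E\exp(t\sqrt n\,u^\top w)\le e^{t^2R^2/2}$ for all $u\in\Sph$ and $t\in\R$.
\end{defn}

Every law has a noise scale, and we will compute one from the data.
For $w\sim\mathcal N(0,\sigma^2I)$, both scales are of order $\sigma\sqrt n$, the typical size of $\|w\|_2$.

\subsection{Two useful results}

Contraction rates depend on $\A$ only through the function $h_\A(u,v)\coloneqq\max_ju^\top A_jv$.

\begin{prop}\label{prop:support}
Let $\A,\mathcal B$ be two SLSs and $r\ge0$.
If $h_\A(u,v)\le h_{\mathcal B}(u,v)+r$ for all $u,v\in\Sph$, then $\gamma(\nrm,\A)\le\gamma(\nrm,\mathcal B)+r\chi(\nrm)$ for every norm.
\end{prop}

\begin{proof}
The rate $\gamma(\nrm,\A)$ is the maximum of $h_\A(u,v)$ over $v$ in the unit ball and $u$ in the dual unit ball.
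Such pairs satisfy $\|u\|_2\|v\|_2\le\chi(\nrm)$, and $h_\A,h_{\mathcal B}$ are positively homogeneous in each argument.
\end{proof}

We also need the moments of $X\coloneqq\sqrt n\,x$.
A standard Gaussian vector can be written $g=\varrho X$, where $\varrho>0$ is independent of $X$ and $\E\varrho^{2k}=\prod_{l=0}^{k-1}(1+2l/n)\eqqcolon1/\theta_k$.
Hence, for every homogeneous polynomial $F$ of degree $2k$,
\begin{equation}\label{eq:theta}
\E F(X)=\theta_k\,\E F(g),\qquad (1+k/n)^{-k}\le\theta_k\le1,
\end{equation}
where the lower bound follows from the AM--GM inequality.
In particular, $\E e^{tX_1}\le e^{t^2/2}$, and $\P(X_1\ge r)\le e^{-r^2/2}$ for $r\ge0$.

\section{Indirect Approach}\label{sec:indirect}

We first keep the prediction error and change only the way it is used (Theorem~\ref{thm:residual}).
We then introduce the swap discrepancy and show that it controls all contraction rates (Theorem~\ref{thm:main}).
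Last, we bound it from data and assemble the algorithm (Theorem~\ref{thm:overall}).

\subsection{From prediction errors to stability guarantees}

The statistic of \cite{vbj} is $\Qe(\epsilon)\coloneqq\P(\min_l\|y-\hat A_lx\|_2>\epsilon)$.
For $n\ge3$, the density of one coordinate of $x$ is at most
\[
\phi_n\coloneqq\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{\frac n{2\pi}}.
\]

\begin{thm}\label{thm:residual}
Let $n\ge3$, $\epsilon>0$ and $\Qe(\epsilon)\le\hat q<\alpha$.
For every noise law and every norm,
\[
\rho(\A)\le\gamma(\nrm,\Ah)+\frac{2\phi_n\hat m\,\epsilon}{1-\hat q/\alpha}\,\chi(\nrm).
\]
\end{thm}

\begin{proof}
Fix a mode $j$.
Conditionally on it, the prediction error is at most $\epsilon$ with probability at least $1-\hat q/\alpha$.
So some $l$ satisfies $\P(\|(A_j-\hat A_l)x+w\|_2\le\epsilon)\ge(1-\hat q/\alpha)/\hat m$.
Let $s=\|A_j-\hat A_l\|_2$, with unit left and right singular vectors $u,v$.
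The event above implies $|s\,v^\top x+u^\top w|\le\epsilon$.
If $s>0$, conditioning on $w$ shows that this has probability at most $2\phi_n\epsilon/s$.
Thus $s\le2\phi_n\hat m\epsilon/(1-\hat q/\alpha)$.
Apply Proposition~\ref{prop:support} and \eqref{eq:inf}.
\end{proof}

\subsection{From the swap discrepancy to stability guarantees}

The prediction error of an exact model is as large as the noise, so $\epsilon$ cannot be taken small.
We therefore test a symmetry instead of a size.

\begin{defn}
Let $\tilde y=\hat A_l\tilde x$, where $\tilde x$ is uniform on $\Sph$, $l$ has law $\hat p$, and $\tilde x$, $l$, $(x,j,w)$ are independent.
The \emph{swap discrepancy} of the model is
\begin{multline*}
\Qs\coloneqq\sup_{u,c\in\Sph}\ \sup_{r,s\in\R}
\big|\P\big(c^\top x\le r,\ u^\top(y+\tilde y)\le s\big)\\
-\P\big(c^\top\tilde x\le r,\ u^\top(y+\tilde y)\le s\big)\big|.
\end{multline*}
\end{defn}

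If $(\Ah,\hat p)=(\A,p)$, then $y+\tilde y=A_jx+A_l\tilde x+w$ is unchanged when $(x,j)$ and $(\tilde x,l)$ are exchanged.
So $\Qs=0$, for every noise law.
Our main theorem is a quantitative converse.

\begin{defn}\label{def:adm}
Given $\eta\in(0,\frac12]$, each of the following pairs $(K,b)$ is called \emph{admissible}:
\begin{itemize}
\item[(i)] $K=\lceil8D/\eta\rceil$ and $b=7$, with $D$ as in \eqref{eq:D};
\item[(ii)] $K=2\lceil\log(8/\alpha)/(2\sqrt\eta)\rceil$ and $b=7$, provided that $n\ge2/\alpha+2$;
\item[(iii)] $K=\lfloor2/\alpha\rfloor$ and $b=4/(\alpha^2\eta)$.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:main}
Consider a SLS $\A$ and a model $(\Ah,\hat p)$.
Let $\eta\in(0,\frac12]$, let $(K,b)$ be admissible, and let $R\ge\max_l\|\hat A_l\|_2$ be a noise scale.
Assume that
\begin{equation}\label{eq:threshold}
\Qs<(b\Lambda_K)^{-6K},\qquad\text{where }\Lambda_K\coloneqq10^3\sqrt K\,(1+K/n).
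\end{equation}
Then every norm satisfies $|\gamma(\nrm,\A)-\gamma(\nrm,\Ah)|\le2\eta R\,\chi(\nrm)$.
In particular,
\[
\rho(\A)\le\gamma(\nrm,\Ah)+2\eta R\,\chi(\nrm).
\]
If $R$ is a sub-Gaussian scale instead, the same holds with $\Lambda_K\coloneqq10^2(1+K/n)$.
\end{thm}

No bound on the true modes is assumed, and the threshold \eqref{eq:threshold} does not decrease as $n$ grows.

The proof rests on two lemmas about the \emph{harmonic moments}
\[
\Delta_k(u,v,v')\coloneqq\sum_jp_jz_j^k-\sum_l\hat p_l\hat z_l^k,
\qquad z_j\coloneqq u^\top A_j(v+\im v'),\quad\hat z_l\coloneqq u^\top\hat A_l(v+\im v'),
\]
defined for $u,v,v'\in\Sph$ with $v\perp v'$.
The first lemma says that a small discrepancy makes these moments small, despite the unknown noise.
The second says that they cannot all be small if a true mode lies well beyond the model.

\begin{lem}\label{lem:moments}
Assume that all $\|A_j\|_2$ and $\|\hat A_l\|_2$ are at most $1$, and that $1$ is a noise scale (respectively, a sub-Gaussian scale).
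If $\Qs\le q$ with $q\in(0,1]$, then $|\Delta_k(u,v,v')|\le\Lambda_K^K\,q^{1/6}$ for all $u,v,v'$ and $1\le k\le K$, with the corresponding $\Lambda_K$.
\end{lem}

\begin{proof}
Let $\tilde X=\sqrt n\,\tilde x$ and $\omega=\sqrt n\,u^\top w$, and define
\[
Z=u^\top(A_jX+\hat A_l\tilde X),\qquad Y=Z+\omega,\qquad
\Xi=\big((v+\im v')^\top X\big)^k-\big((v+\im v')^\top\tilde X\big)^k .
\]
Note that $Y=\sqrt n\,u^\top(y+\tilde y)$.

\emph{Step 1: a moment identity.}
Since $(v+\im v')^\top(v+\im v')=0$, Wick's formula and \eqref{eq:theta} give, for $a\in\R^n$,
\[
\E\big[((v+\im v')^\top X)^k(a^\top X)^r\big]=
\begin{cases}0,&0\le r<k,\\ k!\,\theta_k\,(a^\top(v+\im v'))^k,&r=k.\end{cases}
\]
Expanding $Z^k$, we obtain
\begin{equation}\label{eq:identity}
\E[\Xi Z^k]=k!\,\theta_k\Delta_k .
\end{equation}
The same holds with $Y$ in place of $Z$ when $\E|\omega|^k<\infty$.

\emph{Step 2: use of the discrepancy.}
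Let $\vartheta_\nu=2\pi\nu/(2K+1)$ and $c_\nu=v\cos\vartheta_\nu+v'\sin\vartheta_\nu$.
Writing the cosine and the sine as exponentials shows that
\begin{equation}\label{eq:polar}
\big((v+\im v')^\top X\big)^k=\frac{2^k}{2K+1}\sum_{\nu=0}^{2K}e^{\im k\vartheta_\nu}(c_\nu^\top X)^k .
\end{equation}
Put $H_\nu(r,s)=\P(c_\nu^\top X\le r,Y\le s)-\P(c_\nu^\top\tilde X\le r,Y\le s)$.
The two pairs have the same marginals, so replacing either inequality by its negation only changes the sign of $H_\nu$.
Hence $|H_\nu(r,s)|\le\min\{q,e^{-r^2/2}\}$.
Let $\psi$ be a $C^1$ function with $\E\int_{-|Y|}^{|Y|}|\psi'|<\infty$.
Fubini's theorem gives Hoeffding's identity
\[
\E\big[\big((c_\nu^\top X)^k-(c_\nu^\top\tilde X)^k\big)\psi(Y)\big]=\iint kr^{k-1}\psi'(s)H_\nu(r,s)\,dr\,ds .
\]
With \eqref{eq:polar}, this yields
\begin{equation}\label{eq:hoeffding}
|\E[\Xi\psi(Y)]|\le2^k\max_\nu\iint k|r|^{k-1}|\psi'(s)|\,|H_\nu(r,s)|\,dr\,ds .
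\end{equation}
We will evaluate such integrals with
\begin{equation}\label{eq:gamma}
\int_\R k|r|^{k-1}e^{-r^2/a}\,dr=2a^{k/2}\,\Gamma(k/2+1)\le2a^{k/2}\sqrt{k!}\qquad(a>0).
\end{equation}

\emph{Step 3: sub-Gaussian noise.}
Here $\E e^{tY}\le e^{3t^2/2}$, so we also have $|H_\nu(r,s)|\le e^{-s^2/6}$.
The geometric mean of the three bounds is $q^{1/3}e^{-r^2/6}e^{-s^2/18}$.
Taking $\psi(s)=s^k$ in \eqref{eq:hoeffding} gives $k!\,\theta_k|\Delta_k|\le4(2\sqrt{108})^kk!\,q^{1/3}\le100^kk!\,q^{1/6}$.
By \eqref{eq:theta}, this proves the claim in the sub-Gaussian case.

\emph{Step 4: removing a general noise.}
Let $B=4^k\sqrt{k!}$, $a=q^{1/6}/12$ and $t\in[-\frac16,\frac16]$, and define
\[
\psi(z)=e^{\im tz}\Big(\frac{\sin az}{az}\Big)^2,\qquad f(s)=\E[\Xi\,\psi(Z+s)].
\]
Both functions are bounded, and their Fourier transforms are supported in $[-\frac13,\frac13]$.
Bernstein's inequality gives $\|\psi'\|_{L^1}\le\frac13\|\psi\|_{L^1}=\pi/(3a)$ and $\|f'\|_\infty\le\frac13\|f\|_\infty$.
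Since $|H_\nu|\le q^{1/2}e^{-r^2/4}$, \eqref{eq:hoeffding} and \eqref{eq:gamma} give, for all $s$,
\[
|\E f(s+\omega)|=|\E[\Xi\,\psi(Y+s)]|\le2Bq^{1/2}\frac{\pi}{3a}=8\pi Bq^{1/3}.
\]
Choose $\omega_0$ with $\P(|\omega-\omega_0|\le1)\ge\frac34$.
Then
\[
|f(s+\omega_0)-\E f(s+\omega)|\le\big(\tfrac34\cdot\tfrac13+\tfrac14\cdot2\big)\|f\|_\infty=\tfrac34\|f\|_\infty .
\]
Taking the supremum over $s$ gives $\|f\|_\infty\le32\pi Bq^{1/3}$.

\emph{Step 5: analytic continuation.}
Consider the entire function $G(t)=\E[\Xi e^{\im tZ}]$.
By \eqref{eq:theta},
\[
(\E|\Xi|^2)^{1/2}\le2\sqrt{2^kk!}\le B,\qquad\E Z^4\le12,\qquad\E e^{sZ}\le e^{s^2}\quad(s\in\R).
\]
We have $|\psi(z)-e^{\im tz}|\le a^2z^2/3$.
For real $|t|\le\frac16$, Step 4 and the Cauchy--Schwarz inequality therefore give
\[
|G(t)|\le|f(0)|+\sqrt{12}\,Ba^2/3\le101Bq^{1/3}.
\]
For complex $|t|\le\frac16$, the Cauchy--Schwarz inequality gives $|G(t)|\le Be^{1/18}\le2B$.

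In a half of the unit disc, the harmonic measure of the arc at a point $z$ is at most $\frac4\pi\arctan|z|$.
This is below $\frac12$ for $|z|\le\frac25$.
The two-constants theorem, applied to both halves of the disc $|t|\le\frac16$, gives $|G(t)|\le\sqrt{202}\,Bq^{1/6}$ for $|t|\le\frac1{15}$.
By \eqref{eq:identity} and Cauchy's estimate,
\[
\theta_k|\Delta_k|=\frac{|G^{(k)}(0)|}{k!}\le15^{k+1}Bq^{1/6}\le(900\sqrt k)^kq^{1/6}.
\]
The claim follows from \eqref{eq:theta}.
\end{proof}

\begin{lem}\label{lem:enclosure}
Assume that all $\|A_j\|_2$ and $\|\hat A_l\|_2$ are at most $1$.
Let $\eta\in(0,\frac12]$, let $(K,b)$ be admissible, and let $u,v\in\Sph$ satisfy $|h_\A(u,v)-h_{\Ah}(u,v)|\ge\eta$.
Then $|\Delta_k(u,v,v')|\ge b^{-K}$ for some unit vector $v'\perp v$ and some $1\le k\le K$.
\end{lem}

\begin{proof}
The system and the model play symmetric roles, so assume $h\coloneqq h_\A(u,v)\ge h_{\Ah}(u,v)+\eta$.
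Put $a_j=A_j^\top u$ and $\hat a_l=\hat A_l^\top u$, and number the modes so that $v^\top a_1=h$.
For every $v'$, the points $z_j,\hat z_l$ lie in the closed unit disc.
Thus $|\Delta_k|\le2$ for all $k$, and $\Delta_0=0$.

\emph{Pair (i).}
Let $d$ attain the minimum in \eqref{eq:D}, and let $\lambda=2D/\eta$.
Let $\mathbb B$ be the centered ball of radius $\lambda/2$ in a $d$-dimensional subspace of $v^\perp$.
Let $\xi$ be the difference of two independent uniform points of $\mathbb B$.
Then $\|\xi\|_2\le\lambda$, the density of $\xi$ is at most $1/\mathrm{vol}(\mathbb B)$, and its characteristic function is nonnegative.
Define
\[
F_\xi(a)=\exp\big(\|\xi\|_2\,v^\top(a-a_1)+\im\,\xi^\top(a-a_1)\big),\qquad
\Psi(\xi)=\sum_jp_jF_\xi(a_j)-\sum_l\hat p_lF_\xi(\hat a_l).
\]
For $s\ge0$, the function $e^{-s\|\xi\|_2}$ is a characteristic function (of a multivariate Cauchy law if $s>0$).
Since $v^\top(a_j-a_1)\le0$, the number $\E F_\xi(a_j)$ is therefore an average of values of the characteristic function of $\xi$.
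So it is nonnegative, and it equals $1$ for $j=1$.
For the model, $v^\top(\hat a_l-a_1)\le-\eta$ gives
\[
|\E F_\xi(\hat a_l)|\le\frac1{\mathrm{vol}(\mathbb B)}\int_{\R^d}e^{-\eta\|\xi\|_2}\,d\xi
=d!\Big(\frac2{\lambda\eta}\Big)^d\le\Big(\frac dD\Big)^d=\frac\alpha2 .
\]
Hence $|\E\Psi(\xi)|\ge\alpha/2$, and some $\xi$ with $0<\|\xi\|_2\le\lambda$ satisfies $|\Psi(\xi)|\ge\alpha/2$.
With $v'=\xi/\|\xi\|_2$,
\[
\Psi(\xi)=e^{-\|\xi\|_2z_1}\sum_{k\ge1}\frac{\|\xi\|_2^k}{k!}\,\Delta_k .
\]
Suppose that $|\Delta_k|<7^{-K}$ for all $k\le K$.
Then $|\Delta_k|\le e^{k-K}$ for all $k\ge1$.
As $K\ge4\lambda$, we get $|\Psi(\xi)|\le e^{(1+e)\lambda-K}\le e^{-\lambda/4}$.
But $\lambda/4\ge D>\log(2/\alpha)$, a contradiction.

\emph{Pair (ii).}
Since $n\ge m+\hat m+2$, we can take $v'$ orthogonal to $v$ and to all $a_j$ and $\hat a_l$.
Then the $z_j$ are real, $z_1=h$, and $\hat z_l\in[-1,h-\eta]$.
Let $r=K/2$ and $P(z)=T_r(z+1+\eta-h)^2$.
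This polynomial is nonnegative on $\R$, and $P(\hat z_l)\le1$.
As $\cosh\sqrt\eta\le1+\eta$, we have $P(z_1)\ge\frac14e^{2r\sqrt\eta}\ge2/\alpha$.
Therefore $\sum_jp_jP(z_j)-\sum_l\hat p_lP(\hat z_l)\ge1$.
Since $0\le1+\eta-h\le2$, the Chebyshev recurrence shows that the absolute values of the coefficients of $T_r(z+1+\eta-h)$ sum to at most $7^r$.
Those of $P$ sum to at most $7^K$, so $|\Delta_k|\ge7^{-K}$ for some $k\le K$.

\emph{Pair (iii).}
Take any $v'$.
All $\hat z_l$ are at distance at least $\eta$ from $z_1$.
The numbers $|z_j-z_1|$, $j\ge2$, cut $[0,\eta]$ into at most $m$ intervals.
So there is a circle $\mathcal C$, centered at $z_1$ and of radius less than $\eta$, at distance at least $\delta=\alpha\eta/2$ from all $z_j$ and $\hat z_l$.
List these points as $s_1,\dots,s_M$, with $M=m+\hat m\le K$, and let $\pi(z)=\prod_i(z-s_i)$.
Define
\[
P(z)=\frac1{2\pi\im}\oint_{\mathcal C}\frac{\pi(s)-\pi(z)}{\pi(s)(s-z)}\,ds
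=\frac1{2\pi\im}\oint_{\mathcal C}\sum_{i=1}^M\frac{\prod_{i'>i}(z-s_{i'})}{\prod_{i'\ge i}(s-s_{i'})}\,ds .
\]
By the first formula, $P(s_i)$ is $1$ if $s_i$ is inside $\mathcal C$ and $0$ otherwise.
Hence $\sum_jp_jP(z_j)-\sum_l\hat p_lP(\hat z_l)\ge\alpha$.
By the second, $P$ has degree less than $M$, and the absolute values of its coefficients sum to at most $\frac12\sum_{i=1}^M(2/\delta)^i\le(2/\delta)^K$.
So $|\Delta_k|\ge\alpha(\alpha\eta/4)^K\ge b^{-K}$ for some $k\le K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $R>0$, as the case $R=0$ follows by a limit.
Let $S=\max\{R,\max_j\|A_j\|_2\}$.
Dividing the system, the model and the noise by $S$ leaves $\Qs$ unchanged.
After this division, Lemma~\ref{lem:moments} and \eqref{eq:threshold} give $|\Delta_k|<b^{-K}$ for all $k\le K$ and all $u,v,v'$.
By Lemma~\ref{lem:enclosure}, in the original units, $|h_\A-h_{\Ah}|\le\eta S$ on $\Sph\times\Sph$.
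Maximizing over $u,v$ gives $\max_j\|A_j\|_2\le R+\eta S$, so $S\le R/(1-\eta)\le2R$.
Proposition~\ref{prop:support} and \eqref{eq:inf} conclude the proof.
\end{proof}

\subsection{Bounding the swap discrepancy}

Let $\hat Q$ be defined like $\Qs$, with the law of $(x,y)$ replaced by the empirical law of the data.
For $N\ge n+1$ and $\beta\in(0,1)$, set
\[
\varepsilon_N\coloneqq\Big(\frac{32}N\Big[2(n+1)\log\frac{eN}{n+1}+\log\frac8\beta\Big]\Big)^{1/2}.
\]

\begin{prop}\label{prop:vc}
With probability at least $1-\beta$, the following two statements hold.
\begin{itemize}
\item Every model satisfies $|\hat Q-\Qs|\le2\varepsilon_N$.
\item For all $u$ and $r\ge0$, the empirical and true probabilities of $\{|u^\top y|>r\}$ differ by at most $2\varepsilon_N$.
\end{itemize}
\end{prop}

\begin{proof}
Consider the sets $\{(x,y):c^\top x\le r,\ u^\top y\le s\}$ with $c,u\in\R^n$ and $r,s\in\R$.
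By Sauer's lemma, they cut at most $S_N=(eN/(n+1))^{2(n+1)}$ subsets out of $N$ points.
By the Vapnik--Chervonenkis inequality \cite[Theorem~12.5]{dgl}, their empirical and true probabilities all differ by at most $\varepsilon_N$, except with probability at most $8S_Ne^{-N\varepsilon_N^2/32}=\beta$.
Conditionally on $(\tilde x,\tilde y)$, both events in the definition of $\Qs$ are sets of this form, which gives the first statement.
The set in the second statement is the disjoint union of the complements of two such sets.
\end{proof}

The bound is uniform over models, so the data need not be split.
The supremum over $u$ and $c$ may be hard to compute, but it can be avoided at the price of more data.

\begin{prop}\label{prop:poly}
Fix the system, the model and an admissible pair.
Draw $\lceil2n^{2K}\log(K/\beta)\rceil$ independent uniform triples $(u,v,v')$ of unit vectors with $v\perp v'$.
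With probability at least $1-\beta$, Theorem~\ref{thm:main} remains true after the following changes:
$b$ is replaced by $2nb$ in \eqref{eq:threshold}; the supremum in $\Qs$ runs only over the pairs $(u,c_\nu)$ attached to the drawn triples as in \eqref{eq:polar}; and the condition on the noise is required only for the drawn $u$.
\end{prop}

The proof is in Appendix~\ref{app:poly}.
Each remaining discrepancy is a bivariate Kolmogorov distance.
It can be estimated by pairing each held-out observation with a simulated one.
For fixed $\alpha$, $\eta$ and $\beta$, validating a given model in this way takes time and data polynomial in $n$.

\subsection{Overall framework}

Algorithm~\ref{alg} collects the steps.
It is sound with any identification method.
For its accuracy we use the \emph{minimal fit}: among the models with $\hat Q\le2\varepsilon_N$, take one that minimizes $\max_l\|\hat A_l\|_2$, and output $+\infty$ if there is none.\footnote{The minimum is attained, because $\hat Q$ is lower semicontinuous in the model and the models of bounded norm form a finite union of compact sets.}

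\begin{algorithm}[h]
\caption{Indirect stability certification under unknown noise}\label{alg}
\begin{algorithmic}[1]
\Require Data $\{(x_i,y_i)\}_{i=1}^N$ with $N\ge n+1$; $\alpha$; $\beta\in(0,1)$; $\eta\in(0,\frac12]$; an admissible pair $(K,b)$; a family $\mathcal F$ of norms.
\Ensure Probabilistic upper bound $\overline\rho$ on $\rho(\A)$.
\State \textbf{Identification:} fit a model $(\Ah,\hat p)$.
\State \textbf{Validation:} if $\hat Q+2\varepsilon_N\ge(b\Lambda_K)^{-6K}$, output $\overline\rho=+\infty$ and stop.
\State \textbf{Scale:} let $R$ be the least $r\ge\max_l\|\hat A_l\|_2$ such that, for every $u\in\Sph$, at most $N/5$ samples satisfy $\sqrt n\,|u^\top y_i|>r$.
\State \textbf{Bound:} output $\overline\rho=\inf_{\nrm\in\mathcal F}\big[\gamma(\nrm,\Ah)+2\eta R\,\chi(\nrm)\big]$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:overall}
For every SLS and every noise law, with probability at least $1-\beta$, the output of Algorithm~\ref{alg} has the following two properties.
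\begin{itemize}
\item[(a)] Whatever the identification method, $\rho(\A)\le\overline\rho$.
\item[(b)] Suppose that the minimal fit is used, that $\max_j\|A_j\|_2\le L$, that $\P(\sqrt n\,|u^\top w|>L)\le\frac1{10}$ for all $u\in\Sph$, and that
\[
N\ge\big(n+\log(1/\beta)\big)\,(b\Lambda_K)^{18K}.
\]
Then $\overline\rho\le\inf_{\nrm\in\mathcal F}\big[\gamma(\nrm,\A)+16\eta L\,\chi(\nrm)\big]$.
\end{itemize}
If a sub-Gaussian scale $R_0$ is known, one may use the sub-Gaussian $\Lambda_K$ and take $R=\max\{R_0,\max_l\|\hat A_l\|_2\}$.
The tail condition in (b) is then replaced by $R_0\le L$.
\end{thm}

\begin{proof}
Work on the event of Proposition~\ref{prop:vc}, and let $\tau=(b\Lambda_K)^{-6K}\le700^{-6}$.

(a) If the validation succeeds, then $\Qs<\tau$ and $2\varepsilon_N<\tau$.
So $\P(\sqrt n\,|u^\top y|>R)\le\frac15+\tau\le\frac14$ for every $u\in\Sph$.
For each $u$, the same inequality holds conditionally on at least one value of $(x,j)$.
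Since $w$ is independent of $(x,j)$, this shows that $R$ is a noise scale, and Theorem~\ref{thm:main} applies.

(b) We have $N/(n+1)\ge\tau^{-3}/2$ and $\log(8/\beta)/N\le2\tau^3$.
Hence $\varepsilon_N^2\le32\tau^3(6+12\log(1/\tau))<\tau^2/16$.
The true system has $\Qs=0$, and so $\hat Q\le2\varepsilon_N$.
The minimal fit therefore exists and has $\max_l\|\hat A_l\|_2\le L$.
It passes the validation, because $4\varepsilon_N<\tau$.
Moreover,
\[
\P(\sqrt n\,|u^\top y|>4L)\le\tfrac1{10}+2e^{-9/2}\le\tfrac15-2\varepsilon_N,
\]
so $R\le4L$.
Theorem~\ref{thm:main} gives $\gamma(\nrm,\Ah)\le\gamma(\nrm,\A)+2\eta R\,\chi(\nrm)$, and (b) follows.

In the sub-Gaussian variant, $R$ is a sub-Gaussian scale by construction, and $R\le L$ in (b).
The rest is unchanged.
\end{proof}

\begin{rem}\label{rem:consistent}
Every system and every noise law satisfy the conditions of (b) for some finite $L$, which the algorithm does not need to know.
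With pair (iii) and $N$ large, one can take $\eta=C_\alpha\big((n+\log(1/\beta))/N\big)^{\alpha/36}$, where $C_\alpha$ depends only on $\alpha$.
The excess over any fixed contraction rate then vanishes polynomially in $N$, with an exponent independent of $n$.
If $\mathcal F$ contains all norms, the bound in (b) tends to $\rho(\A)$ by \eqref{eq:inf}.
\end{rem}

\section{Limits of Direct and Indirect Approaches}\label{sec:limits}

We now show that no method can do much better than Algorithm~\ref{alg}.
The lower bounds hold even for systems that contract in the Euclidean norm, so they do not come from the search for a Lyapunov function.

\begin{defn}\label{def:N}
Let $N_\star(n,\alpha,\eta)$ be the least $N$ for which some procedure, given $N$ samples from a system satisfying Assumption~\ref{as:mode}, declares stability
\begin{itemize}
\item with probability at most $0.1$ whenever $\rho(\A)\ge1$;
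\item with probability at least $0.9$ whenever $\max_j\|A_j\|_2\le1-\eta$ and $\P(\sqrt n\,|u^\top w|>30)\le0.1$ for all $u\in\Sph$.
\end{itemize}
In the \emph{sub-Gaussian variant}, the tail condition is dropped, and both requirements are imposed only for noise with sub-Gaussian scale $30$.
\end{defn}

Put $\calE(k)\coloneqq k\log(2+k)$, and $\calE(k)\coloneqq k\log(2+k/n)$ in the sub-Gaussian variant.
In both cases $\calE$ is increasing, and $\calE(tk)\le t^2\calE(k)$ for $t\ge1$.

\begin{thm}\label{thm:optimal}
There are universal constants $c_1,c_2>0$ such that, in both variants and for all $n\ge2$, $\alpha\in(0,1]$ and $\eta\in(0,\frac12]$,
\[
\max\big\{n/4,\ c_1e^{c_1\calE(D)}\big\}\le N_\star(n,\alpha,\eta)\le n\,e^{c_2\calE(D/\eta)} .
\]
If $n\ge2/\alpha+2$ and $\eta\ge\sqrt\alpha$, then both $D$ and $D/\eta$ can be replaced by $\log(2/\alpha)/\sqrt\eta$.
\end{thm}

Thus, for fixed $\eta$, the quantity $\log(2N_\star)$ is within constant factors of $\log n+\calE(D)$, uniformly in $n$ and $\alpha$.

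We need two lemmas.
In the first one, $\omega$ has the density $f(s)=(1-\cos s)/(\pi s^2)$; in the sub-Gaussian variant, it has the density $f$ of $\mathcal N(0,4)$ instead.

\begin{lem}\label{lem:tv}
Let $k\ge2$, and let $(x,U)$ and $(x,U')$ be independent of $\omega$.
Assume that, conditionally on $x$, the real variables $U$ and $U'$ have the same moments of orders less than $k$.
Assume also that $\E|U|^k$ and $\E|U'|^k$ are at most $\E|X_1|^k$.
Then the total variation distance between the laws of $(x,U+\omega)$ and $(x,U'+\omega)$ is at most $Ce^{-\calE(k)/C}$, for a universal constant $C$.
\end{lem}

\begin{proof}
Expand $f(s-U)$ in powers of $U$ up to order $k-1$.
The remainder has $L^1(ds)$ norm at most $|U|^k\|f^{(k)}\|_{L^1}/k!$, and likewise for $U'$.
The polynomial parts have the same conditional expectation given $x$.
By \eqref{eq:theta}, $\E|X_1|^k\le(2^kk!\,\theta_k)^{1/2}$.
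So the distance is at most $\|f^{(k)}\|_{L^1}(2^k\theta_k/k!)^{1/2}$.

The first density has Fourier transform supported in $[-1,1]$, so $\|f^{(k)}\|_{L^1}\le1$ by Bernstein's inequality.
The distance is then at most $(2e/k)^{k/2}$.
For the Gaussian density, $\|f^{(k)}\|_{L^1}\le2^{-k}\sqrt{k!}$, because the $k$-th Hermite polynomial has second moment $k!$.
The distance is then at most $(2^{-k}\theta_k)^{1/2}$.
At least $k/3$ factors of $1/\theta_k$ are at least $1+k/n$, so this is at most $(2+k/n)^{-k/6}$.
\end{proof}

\begin{lem}\label{lem:design}
There is a universal constant $C_0\ge1$ with the following property.
Let $d=n-1$, and let $K\ge d$ be an integer.
There are points $a_j\in\Sph$ and weights $p_j\ge(C_0K/d)^{-d}$ such that $\sum_jp_jF(a_j)=\E F(x)$ for every polynomial $F$ of degree at most $K$.
\end{lem}

The proof is in Appendix~\ref{app:design}.

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
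\emph{Upper bounds.}
Run Algorithm~\ref{alg} with the minimal fit, the Euclidean norm, $\beta=0.1$, and $\eta/500$ in place of $\eta$.
Declare stability if $\overline\rho<1$.
Theorem~\ref{thm:overall} with $L=30$ gives both requirements, since $16\cdot30/500<1$.
Pairs (i) and (ii) give the two upper bounds.

For the lower bounds, note that the laws of the $N$ samples under the two items of Definition~\ref{def:N} must be at total variation distance at least $0.8$.
The same is true for mixtures of such laws.

\emph{The dimension.}
Let $w\sim\mathcal N(0,4I/n)$, which meets the noise conditions of both variants.
Compare $\A=\{0\}$ with $\A=\{vv^\top\}$, where $v$ is uniform on $\Sph$.
Let $L_v$ be the one-sample likelihood ratio, let $v'$ be an independent copy of $v$, and put $s=v^\top v'$.
Jensen's inequality in $\varrho^2$ gives $\E e^{F(X)}\le\E e^{F(g)}$ for every quadratic form $F$.
Hence, under $\A=\{0\}$ and for fixed $v,v'$,
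\[
\E[L_vL_{v'}]=\E\exp\Big(\frac s4(v^\top X)(v'^\top X)\Big)
\le\Big[\Big(1-\frac{s^2}4\Big)^2-\frac{s^2}{16}\Big]^{-1/2}\le e^{s^2}.
\]
For $N\le n/4$, the $\chi^2$ divergence of the mixture is thus at most $\E e^{Ns^2}-1\le(1-2N/n)^{-1/2}-1<1$.
The total variation distance is then below $\frac12$, so $N_\star>n/4$.

In the two remaining constructions, $y$ is a multiple of $e_1$.
The noise is $\omega e_1/\sqrt n$ or $(\omega+X_1')e_1/\sqrt n$, where $X_1'$ is an independent copy of $X_1$.
Both meet the noise conditions.
Indeed, for the first density, $\P(|\omega|>25)+\P(|X_1'|>5)\le\frac4{25\pi}+\frac1{25}<0.1$.
In the Gaussian case, $\sqrt5$ is a sub-Gaussian scale.
We may assume that $\alpha$ is below a small universal constant: otherwise the exponents in the claimed lower bounds are bounded, and it suffices to decrease $c_1$.

\emph{An unstable mode hidden among stable ones.}
Let $\eta\in[\sqrt\alpha,\frac12]$ and $K=\lfloor\log(1/\alpha)/(4\sqrt\eta)\rfloor$.
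For small $\alpha$, we have $2\le K+1\le1/(2\sqrt\alpha)$.
Let $t_j=(1-\eta)\cos(j\pi/K)$ for $0\le j\le K$.
Let $\ell_j$ be the value at $1$ of the $j$-th Lagrange polynomial of these nodes.
Then $\sum_j\ell_jt_j^r=1$ for $0\le r\le K$.
Since $\ell_j$ has sign $(-1)^j$,
\[
\sum_j|\ell_j|=T_K\Big(\frac1{1-\eta}\Big)\le T_K(1+2\eta)\le e^{2K\sqrt\eta}\le\alpha^{-1/2}.
\]
The first system has the modes $t_je_1e_1^\top$, each with probability $1/(K+1)$.
The second has the same modes with probabilities $1/(K+1)-\alpha\ell_j\ge\sqrt\alpha$, and the mode $e_1e_1^\top$ with probability $\alpha$.
Both have noise $\omega e_1/\sqrt n$.
The first has margin $\eta$, and the second has JSR equal to $1$.
Lemma~\ref{lem:tv} applies with $k=K+1$, where $U$ and $U'$ are $X_1$ times the coefficient of the active mode.
The distance for $N$ samples is at most $N$ times that for one sample, so
\begin{equation}\label{eq:cheb}
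N_\star\ge c_1\exp\big(c_1\calE(\log(2/\alpha)/\sqrt\eta)\big).
\end{equation}
This is the lower bound in the last sentence of the theorem.
Note that it holds for every $n$.

\emph{Unstable modes that imitate noise.}
Let $d=n-1$, and assume first that $\alpha^{-1/d}\ge C_0$.
Then $K=\lfloor d\alpha^{-1/d}/C_0\rfloor$ satisfies $K\ge d$ and $K\ge D/(4C_0)$.
Lemma~\ref{lem:design} provides points $a_j$ with weights $p_j\ge\alpha$, and after a rotation $a_1=e_1$.
The system with modes $e_1a_j^\top$, probabilities $p_j$ and noise $\omega e_1/\sqrt n$ has JSR equal to $1$.
Compare it with $\A=\{0\}$ under the noise $(\omega+X_1')e_1/\sqrt n$.
Given $x$, the variables $U=a_j^\top X$ and $U'=X_1'$ have the same moments up to order $K$, and unconditionally both have the law of $X_1$.
Lemma~\ref{lem:tv} with $k=K+1$ gives $N_\star\ge c_1e^{c_1\calE(D)}$.

Assume finally that $\alpha^{-1/d}<C_0$.
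Evaluating \eqref{eq:D} at $\min\{d,\lceil\log(2/\alpha)\rceil\}$ shows that $D$ is at most a universal multiple of $\log(2/\alpha)$.
Since $N_\star$ is nonincreasing in $\eta$, the bound follows from \eqref{eq:cheb} with $\eta=\frac12$.
\end{proof}

\section{Comparison of the Guarantees}\label{sec:comparison}

Assume a known tail bound $\P(\|w\|_2>W)\le p(W)$, and let $\hat q\ge\Qe(\epsilon)$.
The indirect bound of \cite[Theorem~12]{vbj} reads
\begin{equation}\label{eq:vbj}
\rho(\A)\le\frac{\hat\gamma+(\epsilon+W)\,\chi(\nrm_P)}{\zeta\Big(\dfrac{\hat q\,\kappa(P)}{2(1-p(W))\alpha}\Big)} .
\end{equation}
Here $\nrm_P$ is the quadratic norm computed for the model, $\hat\gamma=\gamma(\nrm_P,\Ah)$, and $\kappa(P)=(\det P/\lambda_{\min}(P)^n)^{1/2}\ge1$.
The function $\zeta$ is given by $\P(e_1^\top x>\zeta(t))=t$.

\subsection{Dependence on the dimension and on the noise}

The right-hand side of \eqref{eq:vbj} is below $1$ only if $\zeta(\hat q/(2\alpha))>\hat\gamma$, which forces $\hat q<2\alpha e^{-n\hat\gamma^2/2}$.
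For $\beta\le\frac12$, the binomial-tail inversion used in \cite{vbj} returns $\hat q\ge1-\beta^{1/N}\ge1/(2N)$.
So \eqref{eq:vbj} certifies stability only if $N>e^{n\hat\gamma^2/2}/(4\alpha)$, even without noise.
By Theorem~\ref{thm:optimal}, the correct order for fixed $\alpha$ and $\eta$ is $n$, and Algorithm~\ref{alg} attains it.

Moreover, \eqref{eq:vbj} never falls below $\hat\gamma+\epsilon+W$.
The direct bound of \cite{vbj} imposes contraction on every sample, so it diverges with $N$ when the noise is unbounded.
The bound of Algorithm~\ref{alg} has neither defect (Remark~\ref{rem:consistent}).

\subsection{Dependence on the mode probabilities}

Fix $\eta$.
If $\log(1/\alpha)=O(n)$, then $D$ is of order $\log(2/\alpha)$.
In that regime $N_\star$ is polynomial in $n$ and $1/\alpha$ for sub-Gaussian noise.
For general noise, the exponent of $1/\alpha$ grows like $\log\log(1/\alpha)$.

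If $n-1\le\log(2/\alpha)$, then $D=(n-1)(2/\alpha)^{1/(n-1)}$.
So $N_\star$ is superpolynomial whenever $\log(1/\alpha)/n\to\infty$.
In the plane, $\log N_\star$ is of order $\alpha^{-1}\log(1/\alpha)$ as $\alpha\to0$.
The reason is that, in low dimension, few modes suffice to imitate noise to high order.
These lower bounds use noise comparable to the signal, and they do not preclude cheaper certificates when the noise is small.

\subsection{The low-noise benchmark}

For small systems with little noise, the useful result is Theorem~\ref{thm:residual}, since the constants of Theorem~\ref{thm:main} are too large.
The consensus benchmark of \cite{vbj} has $n=5$, $\hat m=3$, $\alpha=\frac13$, $\epsilon=5\cdot10^{-3}$ and $\chi\le\sqrt5$.
Take $\hat q=\frac16$, which $17$ test samples without a violation justify with confidence $95\%$.
As $\phi_5=\frac34$, Theorem~\ref{thm:residual} gives $\rho(\A)\le\hat\gamma+0.11$.
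As $\zeta(\frac14)<0.35$, the right-hand side of \eqref{eq:vbj} exceeds $2.8\,\hat\gamma$.
These figures are evaluations of the two formulas, not simulations.

Theorem~\ref{thm:residual} does not beat \eqref{eq:vbj} for all parameter values.
Both hold on the same event, however, so their minimum can be used at no loss of confidence.

\section{Conclusion}

Testing a symmetry of the data, rather than the size of the residuals, yields an indirect bound on the JSR that is valid under any independent noise.
With the minimal fit, the bound converges to the JSR.
On the classes of Definition~\ref{def:N} and at a fixed margin, its sample size is optimal up to a polynomial, so no direct method can improve on it by more than that.

Three questions remain.
We do not know how to compute a fit with the same guarantee efficiently.
The dependence on the margin is settled only for $n\ge2/\alpha+2$ and $\eta\ge\sqrt\alpha$.
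Finally, a sharp dependence on the noise level would connect Theorems~\ref{thm:residual} and~\ref{thm:main}.

\appendix

\section{Proof of Proposition~\ref{prop:poly}}\label{app:poly}

The group $O(n)\times O(n)$ acts transitively on the triples $(u,v,v')$.
The function $\Delta_k$ lies in the span of the products of $k$ coordinates of $u$ and $k$ coordinates of $v+\im v'$.
This space is invariant and has dimension at most $n^{2k}$.
By invariance, its reproducing kernel is constant on the diagonal, where it equals the dimension.
Hence $M_k\coloneqq\sup|\Delta_k|$ satisfies $M_k^2\le n^{2k}\,\E|\Delta_k|^2$.

It follows that a random triple satisfies $|\Delta_k|^2\ge M_k^2/(2n^{2k})$ with probability at least $1/(2n^{2k})$.
By a union bound, with probability at least $1-\beta$, for every $k\le K$ some drawn triple has $|\Delta_k|\ge(2n)^{-K}M_k$.
This event is unaffected by the rescaling in the proof of Theorem~\ref{thm:main}.

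For a given triple, the proof of Lemma~\ref{lem:moments} uses only the pairs $(u,c_\nu)$ and the law of $u^\top w$.
Under the modified hypotheses, it therefore gives $|\Delta_k|<(2nb)^{-K}$ at every drawn triple, after rescaling.
So $M_k<b^{-K}$ for all $k\le K$, and the proof of Theorem~\ref{thm:main} ends as before.\qed

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

Let $\sigma$ be the uniform law on $\Sph$, and let $\Pi_r$ be the space of real polynomials of degree at most $r$ on $\Sph$.
Its dimension is $M_r=\frac{2r+d}{d!}\prod_{i=1}^{d-1}(r+i)$.
Thus $M_{2r}\le2^dM_r$ and $M_{8K}\le(17eK/d)^d$.
By rotation invariance, the reproducing kernel $R_r$ of $\Pi_r$ in $L^2(\sigma)$ satisfies $R_r(a,a)=\|R_r(a,\cdot)\|_{L^2(\sigma)}^2=M_r$.

We use the following discretization result \cite{kosov}.
For every $\varepsilon\in(0,1)$, there is a uniform law $\nu$ on $M\le C\varepsilon^{-2}M_{8K}$ points, with $C$ universal, such that
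\begin{equation}\label{eq:mz}
\Big|\int F_1F_2\,d(\nu-\sigma)\Big|\le\varepsilon\|F_1\|_{L^2(\sigma)}\|F_2\|_{L^2(\sigma)}\qquad\text{for all }F_1,F_2\in\Pi_{8K}.
\end{equation}

For completeness, we recall its derivation by the halving argument of \cite{nou}.
By \cite[Corollary~1.5]{mss}, vectors with $\sum_iu_iu_i^\top=I$ and $\|u_i\|_2^2\le\delta$ can be split into two parts, each with $\|\sum u_iu_i^\top\|_2\le(2^{-1/2}+\sqrt\delta)^2$.
Let $\Phi(a)$ list the values at $a$ of an orthonormal basis of $\Pi_{8K}$, so that $\|\Phi(a)\|_2^2=M_{8K}$.
By the law of large numbers, there is an arbitrarily large set $J_0$ of $n_0$ points such that $G_0=n_0^{-1}\sum_{J_0}\Phi\Phi^\top$ is within $\varepsilon/6$ of $I$.
Put $n_i=2^{-i}n_0$ and $G_i=n_i^{-1}\sum_{J_i}\Phi\Phi^\top$.
As long as $\|G_i-I\|_2\le\frac12$ and $n_i\ge M_{8K}$, splitting the vectors $(n_iG_i)^{-1/2}\Phi(a)$, $a\in J_i$, gives a subset $J_{i+1}$ with $\|G_{i+1}-G_i\|_2=O(\sqrt{M_{8K}/n_i})$.
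These errors form a geometric series.
Stopping when $n_i$ is within a factor $2$ of a large constant times $\varepsilon^{-2}M_{8K}$, we get $\|G_i-I\|_2\le\varepsilon/3$.
Taking traces gives $\big||J_i|/n_i-1\big|\le\varepsilon/3$, so the uniform law on $J_i$ satisfies \eqref{eq:mz}.

We now correct the weights of $\nu$.
Let $\Gamma=2^{d/2}$ and $\varepsilon=1/(3\Gamma^2)$.
Define the symmetric kernel $V_r(a,a')=R_{2r}(a,a')R_r(a,a')/M_r$.
It reproduces $\Pi_r$, because $R_r(a,\cdot)F\in\Pi_{2r}$ for $F\in\Pi_r$.
By the Cauchy--Schwarz inequality, $\|V_r(a,\cdot)\|_{L^1(\sigma)}\le\Gamma$.
By \eqref{eq:mz}, $|\int V_{4K}(a,\cdot)\,d(\nu-\sigma)|\le\varepsilon\Gamma$ for all $a$.
The reproducing property then gives
\begin{equation}\label{eq:l1}
\Big|\int F\,d(\nu-\sigma)\Big|\le\varepsilon\Gamma\|F\|_{L^1(\sigma)}\qquad\text{for all }F\in\Pi_{4K}.
\end{equation}
Let $F\in\Pi_K$.
Applying \eqref{eq:l1} to $V_K(a,\cdot)F\in\Pi_{4K}$ yields
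\[
|F(a)|\le\int|V_K(a,\cdot)F|\,d\nu+\varepsilon\Gamma\int|V_K(a,\cdot)F|\,d\sigma .
\]
Integrating over $a$ gives $\|F\|_{L^1(\sigma)}\le\Gamma\|F\|_{L^1(\nu)}+\frac13\|F\|_{L^1(\sigma)}$.
Together with \eqref{eq:l1}, this shows that $|\int F\,d(\sigma-\nu)|\le\frac12\|F\|_{L^1(\nu)}$ on $\Pi_K$.

By the Hahn--Banach theorem, there is a function $\varphi$ on the support of $\nu$, with $|\varphi|\le\frac12$, such that $\int F\,d\sigma=\int F(1+\varphi)\,d\nu$ for all $F\in\Pi_K$.
The weights of $(1+\varphi)\nu$ are at least $1/(2M)$.
Finally, $2M\le18C\cdot4^d(17eK/d)^d\le(C_0K/d)^d$ for a universal constant $C_0$.\qed

\end{document}
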